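# Forgetting the Order Has a Price: Super-Polylogarithmic Distortion for Permutation-Invariant Embeddings of Planar Point Clouds

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning from point clouds usually begins by turning an unordered collection of $n$ points into a vector. Ideally, distances between the vectors track the 2-Wasserstein distance between the clouds. For the 1-Wasserstein distance on a polynomial-size planar grid, an embedding into $\ell_1$ achieves distortion $O(\log n)$. For the 2-Wasserstein distance, the strongest lower bound we know of has order $\sqrt{\log n}$ and uses three dimensions. We show that polylogarithmic distortion is impossible. Every embedding of planar $n$-point clouds into a Hilbert space or into $L_1$ has distortion $\exp(\Omega(\sqrt{\log n}))$. The bound holds for every $p$-Wasserstein distance with $p>1$, regardless of output dimension or running time. The proof builds clouds that act as networks of switches and shows that an embedding loses a constant factor at each layer of the network.

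## 1 Introduction

Shapes, molecules, sets of node features and persistence diagrams are all stored as lists whose order carries no information. A representation of such data should be permutation-invariant. It should also preserve geometry, because guarantees for nearest-neighbor search and clustering degrade with the distortion of the representation (Cahill, Iverson and Mixon, 2023). The natural distance between two clouds is the Euclidean distance after the best reordering, which is the 2-Wasserstein distance.

How small can the distortion be? On the line, sorting is an isometry. In higher dimensions, the known constructions have distortion polynomial in $n$ (Dym et al., 2025). The lower bound for arbitrary embeddings is only of order $\sqrt{\log n}$ (Andoni, Naor and Neiman, 2016, 2018). This leaves room for a polylogarithmic embedding like the one available for the 1-Wasserstein distance. In the plane, Cahill, Iverson and Mixon (2023) and Blum-Smith et al. (2025) list even bounded distortion as an open possibility.

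We rule out polylogarithmic distortion in every dimension $d\ge2$. Our contributions are as follows:

- We construct a planar network with switchable edges and realize it by point clouds (Section 4).
- We show that a good embedding of these clouds yields a single Fourier character that passes three tests at every layer (Section 5).
- We prove that no character passes all the tests, which gives our main theorem (Section 6).
- We deduce distortion $\exp(\Omega(\sqrt{\log n}))$ for Hilbert and $L_1$ embeddings, with consequences for kernels, hashing and persistence diagrams (Section 7).

Complete proofs are in Appendix A.

## 2 Related Work

**Bi-Lipschitz Invariant Representations** Balan, Haghani and Singh (2022) obtain bi-Lipschitz embeddings by sorting one-dimensional projections. Dym et al. (2025) prove a roughly quadratic upper bound and an $\Omega(\sqrt n)$ lower bound on the distortion of that architecture. Their lower bound does not apply to other embeddings. Cahill, Iverson and Mixon (2023) show that $\ell^2(\mathbb N;\mathbb R^d)$ modulo permutations has infinite Euclidean distortion for $d\ge3$, and leave $d=2$ open. Das and Rosendal (2026) answer their companion question about shifts.

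**Embeddings of Transportation Metrics** Charikar (2002) and Indyk and Thaper (2003) embed the 1-Wasserstein distance on the $\Delta\times\Delta$ grid into $\ell_1$ with distortion $O(\log\Delta)$. Naor and Schechtman (2007) rule out constant distortion, and Andoni, Krauthgamer and Razenshteyn (2018) extend the obstruction to sketches.

The closest work to ours is by Andoni, Naor and Neiman (2016, 2018). They simulate a fixed graph by dense rows of points in $\mathbb R^3$ and obtain lower bounds of order $(\log n)^{1/p}$. We use their idea of rows of points as wires, but our network changes from one cloud to another. To our recollection, qualitative non-embeddability in the plane was also announced in unpublished work of Austin and Naor. Our main claim is the super-polylogarithmic rate.

**Techniques for Lower Bounds** Passing from an embedding to a spectral measure is classical (Aharoni, Maurey and Mityagin, 1985; Khot and Naor, 2006). Recursive edge substitution is familiar from diamond graphs (Newman and Rabinovich, 2003). One of our tests uses exchangeable pairs, as in Chatterjee (2007).

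## 3 Geometric Motivation: Point Clouds as Switching Networks

Suppose moving a point a distance $t$ costs $t^p$, where $p>1$. Our construction rests on three observations.

1. *Dense rows of points are wires.* If occupied sites are spaced $h$ apart, a unit of mass can travel along the row by shifting one point from each site to the next. The cost per unit length is $h^{p-1}$, which is negligible for small $h$.
2. *A gap has a fixed price.* Crossing a gap of width $\ell^{1/p}$ costs $\ell$ per unit of mass.
3. *A gap can be switched.* Placing $f$ points at each of $J-1$ equally spaced positions in the gap lowers the price to $\ell J^{1-p}$ for the first $f$ units. Deploying or retracting these points costs at most $Jf\ell$.

Here is the intuition for how switches create a loss. We split a displacement of mass $y$ into three displacements $x_0+x_1+x_2$, each about as expensive as $y$. In state $r$, the switches make $y+x_r$ nearly free. A feature that assigns value $1$ to $y$ must then assign average value $-1$ to $x_r$.

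Switching is cheap, so the feature's small values cannot depend on the state. They contribute $1/3$ to $x_r$ on average. Its rare large values must therefore contribute $-4/3$. The next layer repeats the construction on these large values.

## 4 Model

Fix $p\in(1,\infty)$. A *cloud* is a multiset of $n$ points in $\mathbb R^2$, and
$$W_p(X,X')^p=\min_{\pi\in S_n}\sum_{j=1}^n|x_j-x'_{\pi(j)}|^p .$$
A map $\Phi$ into a normed space has *distortion at most $D$* if, after rescaling,
$$W_p(X,X')\le\|\Phi(X)-\Phi(X')\|\le D\,W_p(X,X')$$
for all $X,X'$. We will rule out a weaker object, which only needs to work at one scale.

**Definition 4.1 (Threshold Map).** An *$(\varepsilon,\delta)$-threshold map at scale $\varrho$* is a map $F$ from a family of clouds to the unit sphere of a Hilbert space such that
$$W_p(X,X')\ge\varrho\ \Rightarrow\ \|F(X)-F(X')\|\ge1,$$
$$W_p(X,X')\le\varepsilon\varrho\ \Rightarrow\ \|F(X)-F(X')\|\le\delta .$$

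Let the depth $L$ be an integer that is sufficiently large in terms of $p$. Implicit constants may depend on $p$. Set
$$A=2^L,\qquad B=1.25^L,\qquad K=1.1^L,\qquad \delta=L^{-2},$$
$$J=A^{\lceil 2/(p-1)\rceil},\qquad H=A^7J,\qquad T=A^4H^2,\qquad N=A^2T,$$
$$f_k=(A^2H)^{L+1-k}\quad(0\le k\le L),\qquad R=f_0,\qquad q=A^{10}R.$$
Here $N$ is the number of parallel copies per layer, $f_k$ is the capacity of a switch in layer $k$, and $R$ is the mass whose displacement the embedding must detect.

### 4.1 The Switching Network

Every edge has a fixed orientation. A *flow* $g$ assigns an integer to each edge, and its boundary is
$$\partial g=\sum_e g_e(\mathbf 1_{\mathrm{head}(e)}-\mathbf 1_{\mathrm{tail}(e)}).$$
We identify a set of edges with its indicator flow.

A *strip* is the grid graph on $\{0,\dots,66\}\times\{-1,0,1\}$. Its terminals are $(0,0)$ and $(66,0)$. The *middle edge* from $(j,0)$ to $(j+1,0)$ is oriented rightward and has *color* $j\bmod3$. Let $C_r$ be the set of the 22 middle edges of color $r$.

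**Lemma 4.1.** For each $r\in\{0,1,2\}$ there are a function $\psi_r$ from the strip's vertices to $[0,1]$ and a flow $\zeta_r$ with values in $\{0,\pm1\}$ such that:

1. $\psi_r(0,0)=0$, $\psi_r(66,0)=1$, and $\psi_r$ changes by at most $1/20$ along each edge.
2. $\zeta_r$ uses at most 132 edges, and $\psi_r$ is constant on each of them.
3. $\partial\zeta_r=\mathbf 1_{(66,0)}-\mathbf 1_{(0,0)}+\partial C_r$.

*Proof Sketch.* Along the middle row, $\psi_r$ falls on color $r$ and rises on the other colors. The outer rows connect points of equal height. ∎

> **Definition 4.2 (Switching Network).**
>
> 1. Start with one edge $e_0$ from $v_0$ to $v_1$. It counts as a middle edge, and its label is the empty word $\varnothing$.
> 2. For $k=1,\dots,L$, attach $N$ new strips to every middle edge whose label $u$ has length $k-1$. Identify their left and right terminals with the tail and head of that edge. All edges of the $i$-th strip receive the label $ui\in[N]^k$.
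> 3. An edge whose label has length $k$ has *length* $\ell_e=20^{-k}$.
> 4. A *state* $b$ assigns $b_w\in\{0,1,2\}$ to each nonempty label $w$. An edge labeled $w$ is *closed* if $\psi_{b_w}$ is constant on it. All other edges, including $e_0$, are *open*.

The network is simple and planar, since both terminals of a strip lie on its outer face. Its vertex set $V$ has size $2^{O(L^2)}$.

Define $\mathrm{cost}_b(g)$ as a sum over edges. An edge $e$ in layer $k$ contributes $2\ell_e|g_e|/A^2$ if it is closed and $|g_e|\le f_k$. Otherwise it contributes $2\ell_e|g_e|$.

A state selects sets of edges recursively. Put $E_\varnothing=\{e_0\}$. For $w=ui$, let $E_{w,r}$ consist of the color-$r$ edges in the $i$-th strips attached to edges of $E_u$, and put $E_w=E_{w,b_w}$. The set $E_{w,r}$ depends only on the states of proper prefixes of $w$, and its total length is $1.1^{|w|}$.

Write $y_{w,r}=\partial E_{w,r}$ and $y_w=\partial E_w$. Let $\zeta_w$ be the sum of the flows $\zeta_{b_w}$ over those same strips. Then
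$$y_{w,0}+y_{w,1}+y_{w,2}=y_u,\qquad \partial\zeta_w=y_u+y_w. \tag{1}$$
The flow $\zeta_w$ has values in $\{0,\pm1\}$. It uses only closed edges labeled $w$, of total length at most $6\cdot1.1^{|w|}$.

### 4.2 Realizing the Network in the Plane

Let $\mathcal Z$ be the set of *loads* $z\in\mathbb Z^V$ with $\sum_vz_v=0$ and $0\le z_v<q$ for all $v\ne v_0$. The *switching cost* between two states is
$$\mathrm{sw}(b,b')=\sum_{w:\,b_w\ne b'_w}A^2Jf_{|w|}.$$

**Lemma 4.2.** There is $C=C(p)\ge1$ such that, for every $n\ge e^{CL^2}$, there are $n$-point clouds $X(b,z)$ in $[0,n/4]^2$ with the following properties, whenever the loads involved lie in $\mathcal Z$:

1. If $\mathrm{cost}_b(g)\le R$, then $W_p(X(b,z),X(b,z+\partial g))^p\le\mathrm{cost}_b(g)$.
2. $W_p(X(b,z),X(b',z))^p\le\mathrm{sw}(b,b')$.
3. $W_p(X(b,z),X(b,z+Ry_\varnothing))^p\ge R$.

*Proof Sketch.* Vertices become wires and edges become gaps. The functions $\psi_r$ combine into a potential that certifies the third property. ∎

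## 5 From an Embedding to a Single Character

Suppose $F$ is a $(K^{-1/p},\delta)$-threshold map at scale $R^{1/p}$ on the clouds of Lemma 4.2. For a state $b$ and a character $\xi\in(\mathbb R/2\pi\mathbb Z)^V$, define
$$\theta_{w,r}=\langle\xi,y_{w,r}\rangle,\qquad\theta_w=\langle\xi,y_w\rangle,$$
with representatives in $(-\pi,\pi]$.

**Lemma 5.1.** There are probability measures $\mu_b$ on characters such that:

1. $\mu_b\big(|\theta_\varnothing|\ge1/(2R)\big)\ge3/16$.
2. If $g$ is a random flow with $\mathbb E\,\mathrm{cost}_b(g)\le\delta R/K$, then $\mu_b\big(|\mathbb E_g e^{\mathrm i\langle\xi,\partial g\rangle}|\le1/e\big)\le5\delta$.
3. If $\mathrm{sw}(b,b')\le R/K$, then $\mathrm{TV}(\mu_b,\mu_{b'})\le\delta$.

*Proof Sketch.* Take the Fourier transform of $z\mapsto F(X(b,z))$ and apply Parseval's identity. ∎

We now make "small" and "large" values precise. Set
$$\alpha_k=\frac1{Hf_k},\qquad I_k=\Big[\alpha_k,\frac{A^2}{f_k}\Big],\qquad U_k=\{w\in[N]^k:|\theta_w|\in I_k\}.$$
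The upper end of $I_{k-1}$ equals $\alpha_k$. To extract the small values, we average over $L$ cutoffs:
$$S_k(x)=\frac1L\sum_{j=0}^{L-1}s_{2^j\alpha_k}(x),\qquad s_\tau(x)=\begin{cases}x,&|x|\le\tau,\\3\tau,&|x|>\tau.\end{cases}$$
For $u\in[N]^{k-1}$ and $w=ui$, let $\sigma_u$ be the sign of $\theta_u$, and put
$$h_w(r)=\mathbf 1[u\in U_{k-1}]\,S_k(\sigma_u\theta_{w,r}),\qquad \varphi_u=\frac1N\sum_{i=1}^Ne^{\mathrm if_k(\theta_u+\theta_{ui})}.$$
At layer $k$, we write $\operatorname{avg}_w$ and $\operatorname{avg}_u$ for uniform averages over $[N]^k$ and $[N]^{k-1}$.

**Lemma 5.2.** There is a pair $(b,\xi)$ with $|\theta_\varnothing|\ge1/(2R)$ such that, for every $1\le k\le L$,
$$R\operatorname{avg}_w\sum_r|\theta_{w,r}|\le B, \tag{P1}$$
$$\frac R{f_k}\operatorname{avg}_u\Big(|1-\varphi_u|-\frac6T\Big)_+\le\frac{12}A, \tag{P2}$$
$$R\,\Big|\operatorname{avg}_w\Big(h_w(b_w)-\frac13\sum_rh_w(r)\Big)\Big|\le\frac1A. \tag{P3}$$

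*Proof Sketch.* Draw $b$ uniformly and $\xi\sim\mu_b$. Random flows along the sets $E_{w,r}$ enforce (P1). Random flows along closed edges enforce (P2). Resampling a few states enforces (P3). Each test fails with probability $O(\delta)$. ∎

## 6 Compounding the Loss: The Main Theorem

Define the mass of the large values at layer $k$ by
$$M_k=R\operatorname{avg}_w|\theta_w|\,\mathbf 1[w\in U_k].$$

**Lemma 6.1.** If (P1)–(P3) hold at layer $k$, then
$$\Big(1+\frac6L\Big)M_k\ge\frac43M_{k-1}-\frac{22}A .$$

*Proof Sketch.* By (P3), the small values contribute at least about $M_{k-1}/3$. By (P2), the total contribution is about $-M_{k-1}$. Values in $I_k$ must supply the difference. ∎

**Theorem 1.** For every $p\in(1,\infty)$ there is $c>0$ such that the following holds for all sufficiently large $n$. Let $\varepsilon=e^{-c\sqrt{\ln n}}$. There are a finite family of $n$-point clouds in $[0,n/4]^2$ and a scale $\varrho\ge1/\varepsilon$ at which the family has no $(\varepsilon,1/\ln n)$-threshold map.

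*Proof.* Take $L=\lfloor\sqrt{(\ln n)/C}\rfloor$, the clouds of Lemma 4.2, and $\varrho=R^{1/p}$. Choose $c$ small enough that $\varepsilon\ge K^{-1/p}$. Then $\varepsilon\varrho\ge1$ and $1/\ln n\le\delta$. A threshold map as in the statement would therefore satisfy the assumption of Section 5.

Take the pair $(b,\xi)$ from Lemma 5.2. By (1) and (P1), we have $1/(2R)\le|\theta_\varnothing|\le B/R$. Hence $|\theta_\varnothing|\in I_0$ and $M_0\ge1/2$. For large $L$, Lemma 6.1 and induction give $M_k\ge1.3\,M_{k-1}$ for every $k$. Thus $M_L\ge1.3^L/2>B$, which contradicts (P1). ∎

## 7 Applications: Limits of Invariant Representations

**Corollary 1.** Let $0<\gamma\le1$ and let $n$ be sufficiently large. Suppose $\Phi$ maps the $n$-point clouds in $\{0,\dots,n^2\}^2$ into a Hilbert space or $L_1$, and
$$W_p(X,X')^\gamma\le\|\Phi(X)-\Phi(X')\|\le D\,W_p(X,X')^\gamma .$$
Then
$$D\ge\frac{e^{\gamma c\sqrt{\ln n}}}{6\ln^2n}.$$

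With $\gamma=1$ and $p=2$, this says that $\mathbb R^{d\times n}/S_n$ has Euclidean distortion $\exp(\Omega(\sqrt{\log n}))$ for every $d\ge2$. On the same grid, $W_1$ embeds into $\ell_1$ with distortion $O(\log n)$. The restriction $p>1$ is therefore necessary for the $L_1$ statement.

**Corollary 2.**

1. The quotient $\ell^2(\mathbb N;\mathbb R^2)/S_\infty$ has no bi-Lipschitz embedding into a Hilbert space.
2. For $1<p<\infty$, persistence diagrams with $n$ points, under the $p$-Wasserstein distance, require distortion $\exp(\Omega(\sqrt{\log n}))$ in a Hilbert space or $L_1$.
3. Let $\kappa$ be a real positive-definite kernel on $n$-point clouds, with $n$ large. Suppose $\kappa(X,X)=1$, and $\kappa\le1/2$ whenever $W_p\ge1$. Then some pair with $W_p\le e^{-c\sqrt{\ln n}}$ has $\kappa<1-1/(2\ln^2n)$. This includes the collision probability of any random hash function meeting the same condition.

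## 8 Discussion

No choice of architecture, width or training procedure yields a Hilbert or $L_1$ representation of point clouds with polylogarithmic worst-case distortion. The obstruction comes from the two roles a cloud plays when $p>1$: it is the mass being transported, and it determines which routes are cheap.

The result is asymptotic, and we have not optimized the small constant $c$. The hard clouds are highly structured, so better guarantees remain possible for particular data distributions. We do not prove a matching upper bound.

## 9 Impact Statement

This work proves a limitation of a widely used class of representations. It may help practitioners judge when Wasserstein distances should be computed directly. We see no immediate route to harmful use.

## References

- I. Aharoni, B. Maurey and B. Mityagin. Uniform embeddings of metric spaces and of Banach spaces into Hilbert spaces. *Israel J. Math.*, 1985.
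- A. Andoni, R. Krauthgamer and I. Razenshteyn. Sketching and embedding are equivalent for norms. *SIAM J. Comput.*, 2018.
- A. Andoni, A. Naor and O. Neiman. Impossibility of sketching of the 3D transportation metric with quadratic cost. *ICALP*, 2016.
- A. Andoni, A. Naor and O. Neiman. Snowflake universality of Wasserstein spaces. *Ann. Sci. Éc. Norm. Supér.*, 2018.
- R. Balan, N. Haghani and M. Singh. Permutation invariant representations with applications to graph deep learning. Preprint, 2022.
- B. Blum-Smith, H. Derksen, D. Mixon, Y. Qaddura and B. Vose. Estimating the Euclidean distortion of an orbit space. arXiv:2506.04425, 2025.
- J. Cahill, J. Iverson and D. Mixon. Towards a bilipschitz invariant theory. arXiv:2305.17241, 2023.
- M. Charikar. Similarity estimation techniques from rounding algorithms. *STOC*, 2002.
- S. Chatterjee. Stein's method for concentration inequalities. *Probab. Theory Related Fields*, 2007.
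- A. Das and C. Rosendal. A sphere obstruction for the Hilbert shift quotient. arXiv:2610.31468, 2026.
- N. Dym, M. Wellershoff, E. Tsoukanis, D. Levy and R. Balan. Quantitative bounds for sorting-based permutation-invariant embeddings. arXiv:2510.22186, 2025.
- P. Indyk and N. Thaper. Fast image retrieval via embeddings. *Workshop on Statistical and Computational Theories of Vision*, 2003.
- S. Khot and A. Naor. Nonembeddability theorems via Fourier analysis. *Math. Ann.*, 2006.
- A. Naor and G. Schechtman. Planar earthmover is not in $L_1$. *SIAM J. Comput.*, 2007.
- I. Newman and Y. Rabinovich. A lower bound on the distortion of embedding planar metrics into Euclidean space. *Discrete Comput. Geom.*, 2003.
- P. Rosenstiehl and R. Tarjan. Rectilinear planar layouts and bipolar orientations of planar graphs. *Discrete Comput. Geom.*, 1986.
- I. Schoenberg. Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.*, 1938.
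- R. Tamassia and I. Tollis. A unified approach to visibility representations of planar graphs. *Discrete Comput. Geom.*, 1986.

## Appendix A: Complete Proofs

### A.1 Proof of Lemma 4.1

Define $P:\mathbb Z\times\{-1,0,1\}\to\mathbb Z$ as follows. For each $m\in\mathbb Z$, set
$$P(3m,0)=m+1,\qquad P(3m+1,0)=m,\qquad P(3m+2,0)=m+1.$$
On row $(-1)^m$, let $P=m+1$ in columns $3m,\dots,3m+4$, and let $P=m+2$ in column $3m+5$.

In those six columns, the middle row reads $m+1,\ m,\ m+1,\ m+2,\ m+1,\ m+2$. Hence $P$ changes by at most 1 along every edge. It is also constant on the six-edge path from $(3m,0)$ to $(3m+4,0)$ through row $(-1)^m$.

Put
$$\psi_r(j,t)=\frac{\min\{21,\max\{1,P(j-r,t)\}\}-1}{20}.$$
On the middle row, $\psi_r=0$ in columns $0,\dots,r+1$ and $\psi_r=1$ in columns $63+r,\dots,66$. This proves the first property.

Let $\zeta_r$ send one unit along each of the following paths:

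- the middle row from column $0$ to column $r+1$;
- for $0\le m\le20$, the path from $(3m+r,0)$ to $(3m+r+4,0)$ through row $(-1)^m$;
- the middle row from column $63+r$ to column $66$.

The paths are edge-disjoint and contain 130 edges in total. The function $\psi_r$ is constant on each path. They start at columns $0$ and $3m+r$, and end at columns $66$ and $3m+r+1$, for $0\le m\le21$. This gives the stated boundary. ∎

### A.2 Proof of Lemma 4.2

We use the visibility representation theorem (Rosenstiehl and Tarjan, 1986; Tamassia and Tollis, 1986). It states that every simple planar graph has a drawing of the following kind. Vertices are pairwise disjoint horizontal segments. Each edge is a vertical segment joining the segments of its endpoints, and its relative interior meets no other segment. All segment endpoints are integer points in a square of side $O(|V|)$.

**Construction.** Scale such a drawing by 3, so that it is a union of grid segments of length 3. Its total length is $\Lambda=O(|V|^2)$. For each edge $e$, choose one of its grid segments and delete an open *gap* of width $\ell_e^{1/p}$ from the middle third. What remains has one connected component, called a *wire*, for each vertex.

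Choose $h\le1$ with $\Lambda h^{p-1}=20^{-L}A^{-2}$. Place $O(\Lambda/h)$ *sites* along the wires at spacing at most $h$, including all grid nodes and gap endpoints. Put $(|V|+1)q$ points at every site. Designate one site on the wire of $v$ as its *port*, and change its multiplicity by $z_v$. Every site retains at least $q$ points.

Each edge in layer $k\ge1$ also owns $(J-1)f_k$ *relay points*. If the edge is open, they all sit at a fixed endpoint of its gap. If it is closed, $f_k$ of them sit at each of the $J-1$ positions that divide the gap equally.

The number of points is $2^{O(L^2)}$ and does not depend on $(b,z)$. Add points at one fixed site to reach exactly $n$. For a suitable $C$, the drawing fits in $[0,n/4]^2$.

**Property 1.** Route each unit of $g_e$ along a simple path between the two ports, through the gap of $e$. Use the relay positions if $e$ is closed and $|g_e|\le f_k$. Otherwise cross the gap in one hop. Implement the route by moving one point along each hop.

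The hops inside wires cost at most $\Lambda h^{p-1}\le\ell_e/A^2$ in total. The gap costs $\ell_eJ^{1-p}\le\ell_e/A^2$ with relays and $\ell_e$ without. Hence the total cost is at most $\mathrm{cost}_b(g)$.

It remains to check that distinct points can be used for all hops. The assumption $\mathrm{cost}_b(g)\le R$ gives
$$\|g\|_1\le20^LA^2R\le A^7R\le q. \tag{2}$$
Each site supplies at most $\|g\|_1$ points, and each relay position supplies at most $f_k$. So there are enough points.

**Property 2.** For $|w|=k$, there are $66^{k-1}$ strips labeled $w$, each with 332 edges. Their total length is at most $6\cdot3.3^k\le A^2$. Repositioning the relays of an edge $e$ costs at most $Jf_k\ell_e$. Summing over the changed labels gives the bound.

**Property 3.** Set $\Psi(v_0)=0$ and $\Psi(v_1)=1$. On a strip labeled $w$ attached to an edge from $v$ to $v'$, set
$$\Psi=\Psi(v)+\big(\Psi(v')-\Psi(v)\big)\psi_{b_w}.$$
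By induction, $\Psi$ takes values in $[0,1]$, changes by at most $\ell_e$ along each edge $e$, and is constant on closed edges. Give each point of a wire the value of its vertex. Give the relays of a closed edge the common value of its endpoints.

We claim that $|\Psi(x)-\Psi(x')|\le|x-x'|^p$ for all occupied locations $x,x'$. This is immediate if $|x-x'|\ge1$, so assume otherwise.

- If $x,x'$ lie on different grid segments, both are within distance 1 of a shared endpoint. They then lie on the same wire.
- If they lie on the same segment, their values differ only when the gap of an open edge $e$ separates them. In that case $|x-x'|^p\ge\ell_e$.

This proves the claim. Any matching between $X(b,z)$ and $X(b,z+Ry_\varnothing)$ therefore costs at least the difference between the sums of $\Psi$ over the two clouds. That difference is $R$. ∎

### A.3 Proof of Lemma 5.1

For $z\in\mathbb Z^V$, put $F_b(z)=|\mathcal Z|^{-1/2}F(X(b,z))$ if $z\in\mathcal Z$, and $F_b(z)=0$ otherwise. In the complexified Hilbert space, let
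$$\widehat F_b(\xi)=\sum_zF_b(z)e^{\mathrm i\langle\xi,z\rangle}.$$
Let $\mu_b$ have density $\|\widehat F_b\|^2$ with respect to normalized Haar measure. By Parseval's identity, $\mu_b$ is a probability measure, and
$$\mathbb E_{\mu_b}|1-e^{\mathrm i\langle\xi,y\rangle}|^2=\sum_z\|F_b(z+y)-F_b(z)\|^2. \tag{3}$$

**Part 1.** Take $y=Ry_\varnothing$. Each $z\in\mathcal Z$ contributes at least $1/|\mathcal Z|$ to (3). This is clear if $z+y\notin\mathcal Z$, and follows from Lemma 4.2(3) otherwise. The integrand is at most $\min\{4,R^2\theta_\varnothing^2\}$. Hence
$$1\le\frac14+4\,\mu_b\Big(|\theta_\varnothing|\ge\frac1{2R}\Big).$$

**Part 2.** First fix $g$ with $\mathrm{cost}_b(g)\le R/K$. By (2), translation by $\partial g$ or by $-\partial g$ moves at most a fraction $2\|g\|_1/q\le2A^{-3}$ of $\mathcal Z$ outside $\mathcal Z$. By Lemma 4.2(1), the quantity (3) at $y=\partial g$ is at most $\delta^2+4A^{-3}\le2\delta$.

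For the random flow, Markov's inequality shows that the cost exceeds $R/K$ with probability at most $\delta$. Since (3) never exceeds 4, its expectation is at most $6\delta$. Equivalently,
$$\mathbb E_{\mu_b}\big(1-\operatorname{Re}\mathbb E_ge^{\mathrm i\langle\xi,\partial g\rangle}\big)\le3\delta .$$
A second use of Markov's inequality gives the bound $3\delta/(1-1/e)\le5\delta$.

**Part 3.** By Cauchy–Schwarz, Parseval's identity and Lemma 4.2(2),
$$\mathrm{TV}(\mu_b,\mu_{b'})\le\frac12\int\|\widehat F_b-\widehat F_{b'}\|\big(\|\widehat F_b\|+\|\widehat F_{b'}\|\big)\le\|F_b-F_{b'}\|_{\ell^2}\le\delta. \qquad∎$$

### A.4 Proof of Lemma 5.2

Draw $b$ uniformly, and then draw $\xi\sim\mu_b$.

**A Poisson test.** Fix $b$. Let $(g_j)_{j\in\mathcal J}$ be a finite family of random flows, and write $\phi_j(\xi)=\mathbb Ee^{\mathrm i\langle\xi,\partial g_j\rangle}$. Fix $\lambda>0$ and a positive integer $T'$.

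For each $j$ and each $1\le m\le T'$, independently draw a Poisson number of *batches* with mean $\lambda/(|\mathcal J|m^2)$. Each such batch is a sum of $m$ independent copies of $g_j$. Let $g$ be the sum of all batches. The expected total number of copies is at most $\lambda(1+\ln T')$.

We claim that if $\mathbb E\,\mathrm{cost}_b(g)\le\delta R/K$, then with $\mu_b$-probability at least $1-5\delta$,
$$\operatorname{avg}_j\big(|1-\phi_j|-6/T'\big)_+\le12/\lambda. \tag{4}$$

To see this, let $|\phi|\le1$ and suppose $d=|1-\phi|>6/T'$. Put $m_0=\lceil4/d\rceil$, so that $m_0\le6/d<T'$. The geometric sum satisfies $|\sum_{m=1}^{m_0}\phi^m|\le2/d\le m_0/2$. Therefore
$$\sum_{m=1}^{T'}\frac{1-\operatorname{Re}\phi^m}{m^2}\ge\frac1{2m_0}\ge\frac d{12}.$$
The compound Poisson formula now gives
$$\big|\mathbb E_ge^{\mathrm i\langle\xi,\partial g\rangle}\big|=\exp\Big(-\lambda\operatorname{avg}_j\sum_{m=1}^{T'}\frac{1-\operatorname{Re}\phi_j^m}{m^2}\Big)\le\exp\Big(-\frac\lambda{12}\operatorname{avg}_j\big(|1-\phi_j|-6/T'\big)_+\Big).$$
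Lemma 5.1(2) proves (4).

**Property (P1).** Apply the test to the deterministic flows $E_{w,r}$ of layer $k$, with $T'=R$ and $\lambda=100R/B$. The expected cost is at most
$$2\cdot1.1^k\lambda(1+\ln R)\le\delta R/K,$$
because $1.1^2<1.25$ and $\ln R=O(L^2)$. Since $|\theta|\le\frac\pi2|1-e^{\mathrm i\theta}|$ on $[-\pi,\pi]$, inequality (4) gives
$$R\operatorname{avg}_w\sum_r|\theta_{w,r}|\le\frac{3\pi}2(0.12B+6)\le B .$$

**Property (P2).** For $u\in[N]^{k-1}$, let $g_u=f_k\zeta_{ui}$ with $i$ uniform in $[N]$. By (1), its characteristic value is $\varphi_u$. Take $T'=T$ and $\lambda=AR/f_k$. Then (4) is exactly (P2), so it remains to bound the cost.

Let $n_w$ be the number of copies of $f_k\zeta_w$ in $g$. Its mean $\nu$ is the same for all $w$, and
$$\frac\lambda{N^k}\le\nu\le\frac{\lambda(1+\ln T)}{N^k}\le\frac{A^2(A^2H)^k}{(A^6H^2)^k}\le A^{-2}.$$
Counting ordered pairs of copies from different batches and from the same batch gives
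$$\mathbb E\,n_w(n_w-1)=\nu^2+\sum_{m=1}^T\frac{\lambda}{N^{k-1}m^2}\cdot\frac{m(m-1)}{N^2}\le\nu\Big(\nu+\frac TN\Big)\le\frac{2\nu}{A^2}.$$
The flows $\zeta_w$ have disjoint supports consisting of closed edges. When $n_w\le1$, those edges are within capacity. When $n_w\ge2$, we have $n_w\le n_w(n_w-1)$. Hence
$$\mathbb E\,\mathrm{cost}_b(g)\le12\cdot1.1^kf_k\sum_w\mathbb E\Big(\frac{n_w}{A^2}+n_w(n_w-1)\Big)\le\frac{36\cdot1.1^k(1+\ln T)R}{A}\le\frac{\delta R}K .$$

**Property (P3).** Given $b$, and independently of $\xi$, obtain $b'$ as follows. Resample each state in layer $k$ uniformly and independently with probability
$$\rho=\frac{R}{A^3Jf_kN^k}\le1.$$
The pair $(b,b')$ is exchangeable, and $\mathbb E\,\mathrm{sw}(b,b')\le R/A$. By Markov's inequality and Lemma 5.1(3),
$$\mathbb E\,\mathrm{TV}(\mu_b,\mu_{b'})\le\delta+K/A\le2\delta.$$
So the laws of $(b,b',\xi)$ and $(b',b,\xi)$ differ by at most $2\delta$ in total variation.

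The functions $h_w$ depend only on $\xi$ and on states in earlier layers. They are therefore the same for $b$ and $b'$. Define
$$Y=\sum_w\Big(h_w(b_w)-\frac13\sum_rh_w(r)\Big),\qquad Q=\sum_{w,r}h_w(r)^2,\qquad t=\sqrt{\frac{2Q}{\rho\delta}},$$
and define $Y'$ in the same way using $b'$. Conditional on $(b,\xi)$, the variable $Y'$ has mean $(1-\rho)Y$ and variance at most $2\rho Q$.

Let $\mathcal E$ be the event that $|Y'|>t$ and $|Y'|\ge|Y|$. On $\mathcal E$,
$$|Y'-(1-\rho)Y|\ge\rho|Y'|>\rho t.$$
Chebyshev's inequality gives $\Pr(\mathcal E)\le\delta$. (When $Q=0$, the event cannot occur.) The same event with $b$ and $b'$ exchanged has probability at most $3\delta$. If $|Y|>t$, one of these two events occurs. Thus $\Pr(|Y|>t)\le4\delta$.

Since $|S_k(x)|\le3\min\{|x|,A\alpha_k\}$, property (P1) implies $Q\le9A\alpha_kN^kB/R$. If also $|Y|\le t$, then
$$\Big(\frac{R|Y|}{N^k}\Big)^2\le\frac{18A\alpha_kBR}{\rho N^k\delta}=\frac{18B}{A^3\delta}\le\frac1{A^2},$$
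which is (P3).

**Conclusion.** The total failure probability over all layers is at most $14L\delta=14/L<3/16$. By Lemma 5.1(1), some pair passes every test and has $|\theta_\varnothing|\ge1/(2R)$. ∎

### A.5 Proof of Lemma 6.1

Write $f=f_k$ and $\alpha=\alpha_k$. For $w=ui$, put $x_w=\sigma_u\theta_w$. For any array $(a_w)$, write
$$[a_w]=R\operatorname{avg}_w\mathbf 1[u\in U_{k-1}]\,a_w .$$
Then $[\,|\theta_u|\,]=M_{k-1}$. By (1), we have $|\theta_u|\le\sum_r|\theta_{w,r}|$. So (P1) gives both $M_{k-1}\le B$ and $[\,|x_w|\,]\le B$.

**Small values.** Let $u\in U_{k-1}$ and $\alpha\le\tau\le A\alpha$. Then $|\theta_u|\le\tau$ and $3\tau<\pi$. We claim that
$$\sum_rs_\tau(\sigma_u\theta_{w,r})\ge|\theta_u| .$$
If all three arguments have magnitude at most $\tau$, then (1) gives equality, since no reduction modulo $2\pi$ occurs. Otherwise, the sum is at least $3\tau-2\tau\ge|\theta_u|$.

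Averaging over the cutoffs and applying (P3) gives
$$[S_k(x_w)]\ge\frac13M_{k-1}-\frac1A. \tag{5}$$

**Total contribution.** For $a\ge0$, integrating $\cos t\ge1-|t|$ shows that
$$\sin(a+y)-\sin y\ge a-a(a+|y|).$$
For $u\in U_{k-1}$, take $a=f|\theta_u|\le1/H$ and $y=fx_w$. The average of $\sin(a+y)$ over $i$ is $\sigma_u\operatorname{Im}\varphi_u$, which is at most $|1-\varphi_u|$. Therefore
$$\Big[-\frac{\sin(fx_w)}f\Big]\ge M_{k-1}-\frac{2B}H-\frac{[\,|1-\varphi_u|\,]}f .$$
Every $u\in U_{k-1}$ has $|\theta_u|\ge\alpha_{k-1}$, so $[1]\le B/\alpha_{k-1}=BA^2H^2f$. By (P2),
$$\frac{[\,|1-\varphi_u|\,]}f\le\frac{12}A+\frac{6BA^2H^2}T\le\frac{18}A .$$
It follows that
$$\Big[-\frac{\sin(fx_w)}f\Big]\ge M_{k-1}-\frac{19}A. \tag{6}$$

**Large values.** Let $G(x)=S_k(x)-\sin(fx)/f$. Adding (5) and (6) gives
$$[G(x_w)]\ge\frac43M_{k-1}-\frac{20}A. \tag{7}$$

Let $\omega(x)\in[0,1]$ be the fraction of cutoffs that are at least $|x|$. The cutoffs below $|x|$ sum to at most $2|x|$, so
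$$S_k(x)\le x\omega(x)+6|x|/L.$$
We also have $|x\omega(x)-\sin(fx)/f|\le|x|$. This is clear when $\omega(x)=0$. When $\omega(x)>0$, we have $f|x|\le1$, so $\sin(fx)/(fx)\in[0,1]$. Hence $G(x)\le(1+6/L)|x|$ for all $x$.

Outside $I_k$ there are stronger bounds:

- If $|x|<\alpha$, then $G(x)=x-\sin(fx)/f\le f^2|x|^3\le|x|/H^2$.
- If $|x|>A^2/f$, then $G(x)\le3A\alpha+1/f\le2/f\le2|x|/A^2$.

Consequently,
$$[G(x_w)]\le\Big(1+\frac6L\Big)M_k+\frac{2B}{A^2}\le\Big(1+\frac6L\Big)M_k+\frac2A .$$
Combining this with (7) proves the lemma. ∎

### A.6 Proof of Corollary 1

Take the family and the scale $\varrho$ from Theorem 1. Obtain $\widetilde X$ from $X$ by multiplying all points by $4n$ and rounding them to the integer grid. Rounding moves each point by at most 1, so
$$|W_p(\widetilde X,\widetilde X')-4nW_p(X,X')|\le2n .$$
Since $\varepsilon\varrho\ge1$, pairs at distance at least $\varrho$ now have distance at least $2n\varrho$. Pairs at distance at most $\varepsilon\varrho$ now have distance at most $6n\varepsilon\varrho$.

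The kernel $e^{-\|x-x'\|}$ is positive definite on Hilbert spaces and on $L_1$ (Schoenberg, 1938). Hence there are unit vectors $F(X)$ with
$$\|F(X)-F(X')\|^2=2-2\exp\Big(-\frac{\|\Phi(\widetilde X)-\Phi(\widetilde X')\|}{(2n\varrho)^\gamma}\Big).$$
For far pairs, this is at least $2-2/e>1$. For near pairs, it is at most $2D(3\varepsilon)^\gamma\le6D\varepsilon^\gamma$. Theorem 1 forces $6D\varepsilon^\gamma>1/\ln^2n$. ∎

### A.7 Proof of Corollary 2

For part 1, translate the grid of Corollary 1 far from the origin and pad each cloud with zeros. Optimal matchings then pair nonzero entries with nonzero entries. The quotient therefore contains the grid clouds isometrically for every $n$.

For part 2, translate the grid far above the diagonal, so that no optimal matching uses the diagonal. Changing the ground norm on $\mathbb R^2$ affects the distortion by only a constant factor.

For part 3, write $\kappa(X,X')=\langle F(X),F(X')\rangle$ with unit vectors $F(X)$. Then $\|F(X)-F(X')\|^2=2-2\kappa(X,X')$. Apply Theorem 1 after dilating the plane so that $\varrho=1$. ∎
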